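\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Regret Analysis of CUSUM-UCB for the\\ Piecewise-stationary Multi-Armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CUSUM-UCB is a bandit policy that discards the data of an arm whenever a cumulative sum (CUSUM) test reports a change. Liu, Lee, and Shroff stated that its regret over $T$ slots, with $\gamma_T$ breakpoints and smallest gap $\Delta$, is $O(\gamma_T\Delta^{-2}\log T+\sqrt{T\gamma_T\log(T/\gamma_T)})$. In this paper, we give a short proof of this bound, for the same policy and tuning, under a corrected hypothesis. A correction cannot be avoided: we exhibit an instance that satisfies all of their assumptions and has linear regret. We prove the bound when the breakpoints are separated by order $\sqrt{(T/\gamma_T)\log(T/\gamma_T)}$ slots, and the instance shows that this order cannot be lowered in general. We also prove the bound with no assumption on the changes when $\Delta$ is at least six times the tolerance of the test. The rewards need not be Bernoulli.
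\end{abstract}

\section{Introduction}

In the multi-armed bandit problem \citep{thompson}, a decision maker repeatedly plays one of $K$ arms and sees only the reward of that arm. Its \emph{regret} is the expected reward lost by not always playing a best arm. When the reward distributions are fixed, the Upper Confidence Bound (UCB) policy has logarithmic regret \citep{auer}. In a piecewise-stationary environment the means jump at $\gamma_T$ unknown breakpoints, and old samples must be forgotten. Two families of policies do this.

\emph{Passively adaptive policies} forget on a fixed schedule. For example, Sliding-Window UCB has regret $O(\sqrt{T\gamma_T\log T})$ for fixed gaps \citep{garivier}.

\emph{Actively adaptive policies} forget when a change detector raises an alarm \citep{hartland}. \citet{lls}, hereafter LLS, introduced CUSUM-UCB and stated the rate $O(\sqrt{T\gamma_T\log(T/\gamma_T)})$ for it. Their argument computes average run lengths of CUSUM by renewal arguments and Wald's identity, and integrates them over the law of an estimated mean. \citet{besson} pointed out that it applies Hoeffding's inequality with a random sample size and a random threshold. We know of no repaired proof. Later works study other policies and assume well-separated breakpoints \citep{cao,besson,huang,gerogiannis}. Their proofs follow the event that no false alarm has occurred and that every change was detected in time, and charge linear regret when it fails. This method does not suit CUSUM-UCB. Its reference mean is estimated from a fixed number of samples, so false alarms occur with probability bounded away from zero.

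We avoid both run lengths and induction over breakpoints. We let the detector raise false alarms and miss changes, and bound only the number of restarts and the number of outdated samples that survive a change. Our contributions are the following.
\begin{enumerate}
\item We show that the main result of LLS (their Theorem~3 and Corollary~2) is false as printed, even in order of magnitude. It therefore has no proof at its printed strength.
\item We give a short proof of their bound, with different constants, once the spacing of breakpoints is raised to the order that the counterexample requires. The policy, the tuning, the factor $\log(T/\gamma_T)$ and the absence of the gap from the square-root term are all retained.
\item We show that no assumption on the changes is needed when the gaps are large compared with the tolerance of the test.
\end{enumerate}

Several ingredients are borrowed. The block form of CUSUM is due to \citet{page}, and controlling false alarms by tests started at every slot goes back to \citet{lorden}. Comparing two adjacent blocks is the test of \citet{cao}; we use it only inside the analysis. The comparison of indices is that of \citet{auer}. LLS already bound the delay by a drift argument and scale it by the exploration rate. The harm done by samples kept after a missed change has been studied by \citet{gafni} in a tracking problem with full feedback.

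Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:policy} recalls the policy. Section~\ref{sec:analysis} states the results, and the appendices contain all proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Basic Setting}
There are $K\ge2$ arms and $T$ slots. The reward $X_t(j)\in[0,1]$ of arm $j$ at slot $t$ has a deterministic mean $\mu_t(j)$. The rewards of a slot are independent of the past and of the arm $I_t$ chosen in that slot. The \emph{noise} of a sample is $X_t(j)-\mu_t(j)$, and the noise of a set of samples is the sum of their noises.

Let $i_t^*$ be the lowest-numbered best arm at slot $t$. Let $\Delta_i$ be the smallest positive value of $\mu_t(i_t^*)-\mu_t(i)$ over $t\le T$, and let $\Delta=\min_i\Delta_i$; arms that are never suboptimal are ignored here. Write $\tilde N_T(i)$ for the number of slots in which arm $i$ is played while suboptimal. The regret satisfies
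\[
R(T)=\E\sum_{t=1}^T\big(\mu_t(i_t^*)-\mu_t(I_t)\big)\le\sum_{i=1}^K\E[\tilde N_T(i)].
\]

\subsection{Piecewise-stationary Environment}
Arm $j$ has a \emph{change} at $\nu$ if $\mu_\nu(j)\ne\mu_{\nu+1}(j)$. A slot at which some arm changes is a \emph{breakpoint}. The $\gamma_T$ breakpoints cut the horizon into $\gamma_T+1$ \emph{segments}. LLS make three assumptions, in which $M$ and $\epsilon$ are parameters of the policy.

\begin{assumption}\label{as:spacing}
\emph{(Spacing)} Breakpoints are more than $KM$ slots apart.
\end{assumption}
\begin{assumption}\label{as:detect}
\emph{(Detectability)} Every change of a mean has size at least $3\epsilon$.
\end{assumption}
\begin{assumption}\label{as:bern}
\emph{(Bernoulli Reward)} Rewards take values in $\{0,1\}$.
\end{assumption}

\section{The Policy}\label{sec:policy}
The parameters are $\epsilon,\alpha\in(0,1)$, $h>0$ and an integer $M$. Throughout we suppose that
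\begin{equation}\label{eq:M}
2\exp(-2\epsilon^2M)<1,
\end{equation}
which the bound of LLS also requires.

\subsection{Two-sided CUSUM algorithm}
Each arm has its own detector. A \emph{run} of an arm starts at slot~1 or just after an alarm of that arm, and lasts until its next alarm or the horizon. Let $y_1,y_2,\dots$ be the samples of a run and $\hat u$ the average of the first $M$. The detector sets $g_M^\pm=0$ and
\[
g_k^\pm=\max\{0,\;g_{k-1}^\pm\pm(y_k-\hat u)-\epsilon\}\qquad(k>M),
\]
and raises an alarm when $g_k^+\ge h$ or $g_k^-\ge h$. Call a set of consecutive samples of one arm a \emph{block}. Unrolling the recursion shows that the alarm is raised as soon as the run contains, after its first $M$ samples, a block $J$ with
\begin{equation}\label{eq:alarm}
\Big|\sum_{k\in J}(y_k-\hat u)\Big|\ge h+\epsilon|J|.
\end{equation}
This is the only description of the detector that we use.

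\subsection{CUSUM-UCB policy}
Let $N_t(j)$ and $\bar X_t(j)$ be the number and the average of the samples in the current run of arm $j$ before slot $t$. The \emph{index} of the arm is $\bar X_t(j)+C_t(j)$, where
\[
C_t(j)=\sqrt{\frac{\log n_t}{N_t(j)}},\qquad n_t=\sum_{j=1}^KN_t(j).
\]
If $N_t(j)<M$ for some $j$, the slot is \emph{forced} and such an arm is played. Otherwise the slot is \emph{free}. In a free slot the policy explores with probability $\alpha$, by playing a uniformly random arm, and otherwise plays an arm of largest index. This is Algorithm~3 of LLS with their choice $\xi=1$.

\section{Performance Analysis}\label{sec:analysis}

We first recall the published statement. Theorem~3 of LLS asserts that, under Assumptions~\ref{as:spacing}--\ref{as:bern},
\begin{equation}\label{eq:lls}
\E[\tilde N_T(i)]\le
\Big(\gamma_T+\frac{2Te^{-C_1h}}{1-2e^{-2\epsilon^2M}}\Big)
\Big(\frac{4\log T}{\Delta_i^2}+\frac{\pi^2}3+M+\frac{C_2(h+1)K}{\alpha}\Big)
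+\frac{\pi^2}3+\frac{\alpha T}K.
\end{equation}
Here $C_2$ depends on $\epsilon$, $M$ and the set of values taken by the means. The constant $C_1>0$ depends on $\epsilon$ and $M$, and its definition gives
\begin{equation}\label{eq:C1}
C_1\le\frac{4\epsilon}{(1+\epsilon)^2}\binom{M}{\lceil2\epsilon M\rceil}(2\epsilon)^M .
\end{equation}
Their derivation of $C_1$ places the means in $(2\epsilon,1-2\epsilon)$, so it presupposes $\epsilon<1/4$. Their Corollary~2 deduces the regret rate by taking $a=1/C_1$ and $b=\sqrt{C_2/C_1}$ in
\begin{equation}\label{eq:tuning}
h=a\log\frac T{\gamma_T},\qquad \alpha=bK\sqrt{\frac{\gamma_T}T\log\frac T{\gamma_T}}.
\end{equation}

Our analysis consists of two facts about the detector and one count of plays. Set
\[
\delta=2e^{-4\epsilon h/5},\qquad d=\lceil5h/\epsilon\rceil,\qquad B=d+M,\qquad L=KM+(M+1)\lceil2dK/\alpha\rceil .
\]

\begin{proposition}\label{prop:runs}
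\emph{(Restarts)} In any environment, the expected number of runs of each arm is at most
\[
R_1=10(\gamma_T+1+T\delta).
\]
\end{proposition}

Say that a change of arm $j$ at $\nu$ is \emph{handled} if the following holds at every slot $t$ for which $\nu$ is the latest change of $j$ before $t$: if $j$ has been played at least $d$ times in $(\nu,t)$, then its current run has fewer than $B$ samples from slots up to $\nu$. A handled change need not cause an alarm. Say that the change is \emph{crowded} if the same arm has another change in $(\nu-L,\nu)$.

\begin{proposition}\label{prop:stale}
\emph{(Outdated Samples)} Under Assumption~\ref{as:detect}, a change that is not crowded is handled with probability at least $1-(L+2)\delta$.
\end{proposition}

Let $T_0$ be the number of slots $t$ such that, for some arm, the latest change before $t$ is crowded. This number is deterministic, and $T_0=0$ when breakpoints are at least $L$ slots apart. The next theorem is the corrected form of \eqref{eq:lls}.

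\begin{theorem}\label{thm:main}
\emph{(CUSUM-UCB)} Under Assumption~\ref{as:detect}, for every $h>0$, $\alpha\in(0,1)$ and arm $i$,
\[
\E[\tilde N_T(i)]\le R_1R_2+\frac{\alpha T}K+T_0,
\]
where
\[
R_2=\frac{4\log T}{\Delta_i^2}+L+\frac{(D+18K)K}\alpha,\qquad
D=d+\Big\lceil16B\min\Big\{\frac B{\log(K/\alpha)},\frac1{\Delta_i}\Big\}\Big\rceil .
\]
\end{theorem}

For an arm with a large gap, both $T_0$ and Assumption~\ref{as:detect} can be dropped.

\begin{theorem}\label{thm:gap}
\emph{(Large Gaps)} In any environment, every arm $i$ with $\Delta_i\ge6\epsilon$ satisfies
\[
\E[\tilde N_T(i)]\le R_1\Big(\frac{144\log T}{\Delta_i^2}+M+\frac{7(h+1)K^2}{\epsilon\alpha}\Big)+\frac{\alpha T}K .
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $1\le\gamma_T\le T/2$, and let $h$ and $\alpha<1$ be given by \eqref{eq:tuning} with $a\ge5/(4\epsilon)$ and $b>0$. This includes the tuning of LLS whenever $\epsilon\le1/4$. Then $L=\Theta\big(\sqrt{(T/\gamma_T)\log(T/\gamma_T)}\big)$. Suppose that either
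\begin{enumerate}
\item[(i)] Assumption~\ref{as:detect} holds and the changes of each arm are at least $L$ slots apart, or
\item[(ii)] $\Delta\ge6\epsilon$.
\end{enumerate}
Then
\[
R(T)=O\Big(\frac{\gamma_T\log T}{\Delta^2}+\sqrt{T\gamma_T\log\frac T{\gamma_T}}\Big).
\]
The implied constants depend only on $K,\epsilon,M,a,b$.
\end{corollary}

The last result shows that some condition like (i) or (ii) has to be added.

\begin{proposition}\label{prop:counter}
\emph{(Counterexample)} Let $K=2$, $\epsilon=1/12$ and $M=100$. Use \eqref{eq:tuning} with any fixed $a>60$ and $b>0$, which includes the tuning of LLS. For arbitrarily large $T$ there is an instance satisfying Assumptions~\ref{as:spacing}--\ref{as:bern}, with $\Delta=1/24$ and two breakpoints $\Theta(\sqrt{T\log T})$ slots apart, on which $R(T)=\Omega(T)$. In particular, Theorem~3 and Corollary~2 of LLS are false as printed.
\end{proposition}

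\begin{remark}
The breakpoints in Proposition~\ref{prop:counter} are $\Theta(L)$ slots apart. Hence $T_0$ cannot be deleted from Theorem~\ref{thm:main}, and $L$ cannot be replaced by $o(L)$ in condition (i). Spacing conditions of this kind are also assumed by \citet{cao}, \citet{besson} and \citet{huang}.
\end{remark}

\begin{remark}
We do not recover the numerical constants of \eqref{eq:lls}. For $\gamma_T\ge1$ and $\epsilon\le1/4$, our $R_1$ is at most $20$ times its first factor, because $C_1\le4\epsilon/5$ (Appendix~\ref{app:cor}). Also $R_2\le4\Delta_i^{-2}\log T+C(h+1)K/\alpha$, where $C$ is bounded in terms of $K$, $\epsilon$, $M$ and the smaller of $1/\Delta_i$ and $(h+1)/\log(K/\alpha)$. The last ratio is bounded under \eqref{eq:tuning}.
\end{remark}

\begin{remark}
Assumption~\ref{as:detect} remains true when $\epsilon$ is decreased. For a fixed gap, condition (ii) therefore gives the rate of LLS on every instance they allow, provided that the policy is run with $\epsilon\le\Delta/6$ and with $M$ as in \eqref{eq:M}.
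\end{remark}

\section{Conclusion}
The regret bound of CUSUM-UCB fails as originally stated, because two large changes in quick succession can add up to a small change that the detector does not see. The bound holds when such pairs are excluded, and also when small changes cannot affect the ranking of the arms. The proof needs only a count of restarts and a bound on the outdated samples in a run, and both follow directly from the block description \eqref{eq:alarm}.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer}
Auer, P.; Cesa-Bianchi, N.; and Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47:235--256.

\bibitem[Besson et~al.(2022)]{besson}
Besson, L.; Kaufmann, E.; Maillard, O.-A.; and Seznec, J. 2022. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{Journal of Machine Learning Research} 23. arXiv:1902.01575.

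\bibitem[Cao et~al.(2019)]{cao}
Cao, Y.; Wen, Z.; Kveton, B.; and Xie, Y. 2019. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. In \emph{AISTATS}. arXiv:1802.03692.

\bibitem[Gafni et~al.(2026)]{gafni}
Gafni, T.; Iyengar, G.; and Zeevi, A. 2026. The cost of learning under multiple change points. arXiv:2602.11406.

\bibitem[Garivier and Moulines(2008)]{garivier}
Garivier, A., and Moulines, E. 2008. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.

\bibitem[Gerogiannis et~al.(2026)]{gerogiannis}
Gerogiannis, A.; Huang, Y.-H.; Bose, S.; and Veeravalli, V.~V. 2026. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.

\bibitem[Hartland et~al.(2007)]{hartland}
Hartland, C.; Baskiotis, N.; Gelly, S.; Sebag, M.; and Teytaud, O. 2007. Change point detection and meta-bandits for online learning in dynamic environments. In \emph{CAp}, 237--250.

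\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58:13--30.

\bibitem[Howard et~al.(2020)]{howard}
Howard, S.~R.; Ramdas, A.; McAuliffe, J.; and Sekhon, J. 2020. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys} 17:257--317.

\bibitem[Huang et~al.(2025)]{huang}
Huang, Y.-H.; Gerogiannis, A.; Bose, S.; and Veeravalli, V.~V. 2025. Detection augmented bandit procedures for piecewise stationary MABs: A modular approach. arXiv:2501.01291.

\bibitem[Liu, Lee, and Shroff(2018)]{lls}
Liu, F.; Lee, J.; and Shroff, N. 2018. A change-detection based framework for piecewise-stationary multi-armed bandit problem. In \emph{AAAI}. arXiv:1711.03539.

\bibitem[Lorden(1971)]{lorden}
Lorden, G. 1971. Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics} 42:1897--1908.

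\bibitem[Mitzenmacher and Upfal(2005)]{mu}
Mitzenmacher, M., and Upfal, E. 2005. \emph{Probability and Computing}. Cambridge University Press.

\bibitem[Page(1954)]{page}
Page, E.~S. 1954. Continuous inspection schemes. \emph{Biometrika} 41:100--115.

\bibitem[Thompson(1933)]{thompson}
Thompson, W.~R. 1933. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25:285--294.

\bibitem[Ville(1939)]{ville}
Ville, J. 1939. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

\end{thebibliography}

\appendix

\section{Lemma List}
We cite three textbook inequalities.
\begin{itemize}
\item If $Z$ has mean zero and lies in an interval of length one, then $\E Z^2\le1/4$ and $\E e^{\theta Z}\le e^{\theta^2/8}$ for all real $\theta$ \citep{hoeffding}.
\item A nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$ \citep{ville}.
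\item A binomial variable $Y$ satisfies $\Prob\{Y\le\E Y/2\}\le e^{-\E Y/8}$ \citep{mu}.
\end{itemize}
The first lemma is a standard consequence; see \citet{howard}.

\begin{lemma}\label{lem:noise}
\emph{(Noise)} Fix an arm, and let $s$ be a fixed slot or the start of its $r$th run. Let $S_n$ be the noise of its first $n$ samples from slot $s$ on, or of all of them if there are fewer. Given the history before $s$, we have $\E S_n^2\le n/4$ and, for $u,v,x\ge0$,
\[
\Prob\{\exists n:|S_n|\ge u+vn\}\le2e^{-8uv},\qquad \Prob\{|S_n|\ge x\}\le2e^{-2x^2/n}.
\]
\end{lemma}
\begin{proof}
Given everything before it is drawn, each noise has mean zero and lies in an interval of length one. So $\E S_n^2\le n/4$, and $\exp(\theta S_n-\theta^2n/8)$ is a supermartingale. Ville's inequality with $\theta=\pm8v$ gives the first tail bound. Taking $u=x/2$ and $v=x/(2n)$ gives the second.
\end{proof}

Call a slot $s$ \emph{typical} for an arm if $|S_n|<h+\epsilon n/10$ for all $n$. By Lemma~\ref{lem:noise}, each fixed slot is atypical with probability at most $\delta$.

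\begin{lemma}\label{lem:mark}
\emph{(Exploration)} Suppose that in each free slot some arms are marked, depending only on the past. The expected number of slots with a marked arm is at most $K/\alpha$ times the expected number of plays of marked arms.
\end{lemma}
\begin{proof}
Given the past, each arm is played in a free slot with probability at least $\alpha/K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:runs}}
Call a run \emph{calibrated} if $|S_M|\le0.9\epsilon M$, with $S_M$ counted from its start. By Chebyshev's inequality and \eqref{eq:M}, given the history at its start, a run fails to be calibrated with probability at most
\[
\frac1{3.24\,\epsilon^2M}<\frac1{1.62\log2}<0.9 .
\]
So the expected number of runs is at most $10$ times the expected number of calibrated runs.

At most $\gamma_T$ runs contain samples with different means, and one run has no alarm. Any other calibrated run has a single mean $\mu$, satisfies $|\hat u-\mu|\le0.9\epsilon$, and contains a block $J$ obeying \eqref{eq:alarm}. The noise of $J$ is then at least $h+\epsilon|J|/10$ in absolute value, so $J$ begins at an atypical slot. Different runs give different slots, and the expected number of atypical slots is at most $T\delta$. \qed

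\section{Proof of Proposition~\ref{prop:stale}}
Let arm $j$ change at $\nu$, and let $W$ be the set of slots in $(\nu-L,\nu]$. Since the change is not crowded, the mean of $j$ is constant on $W$.

Suppose that $\nu\ge L$. Apart from the first $KM$ slots, the forced slots are the $M$ slots after each alarm, and alarms occur only in free slots. So $W$ always contains at least $(L-KM)/(M+1)=\lceil2dK/\alpha\rceil$ free slots. In the first $\lceil2dK/\alpha\rceil$ of them, the number of exploratory plays of $j$ is binomial with mean at least $2d$. It is below $d$ with probability at most $e^{-d/4}\le\delta$. If instead $\nu<L$, then $W$ contains all slots up to $\nu$. In either case, with probability at least $1-(L+2)\delta$,
\begin{itemize}
\item if $j$ has at least $d$ samples up to slot $\nu$, then the last $d$ of them are drawn in $W$, and
\item every slot of $W\cup\{\nu+1\}$ is typical for $j$.
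\end{itemize}

Assume both, and suppose that the change is not handled. Then some run contains, after its first $M$ samples and without having raised an alarm, the last $d$ samples before the change and the first $d$ after it. By \eqref{eq:alarm}, the sum of each of these two blocks differs from $d\hat u$ by less than $h+\epsilon d$. By typicality, it differs from $d$ times the mean of its samples by less than $h+\epsilon d/10$. Subtracting eliminates $\hat u$ and gives
\[
3\epsilon d\le d\,|\mu_\nu(j)-\mu_{\nu+1}(j)|<4h+2.2\,\epsilon d .
\]
This contradicts $d\ge5h/\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:main}}
Call a slot $t$ \emph{spoiled} if, for arm $i$ or arm $i_t^*$, the latest change before $t$ exists and is not handled. In a free slot $t$, mark an arm $j\in\{i,i_t^*\}$ if
\begin{enumerate}
\item[(a)] it has so far been played fewer than $D$ times in the current segment, or
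\item[(b)] the noise of its current run is at least $\frac34\sqrt{N\log N}$ in absolute value, where $N=N_t(j)$.
\end{enumerate}
Let $A=\max\{M,\,K/\alpha,\,4\Delta_i^{-2}\log T\}$.

\medskip\noindent\emph{Claim.} If a free slot $t$ is not spoiled, no arm is marked, and arm $i$ is suboptimal but has the largest index, then $N_t(i)<A$.

\medskip
Suppose instead that $N_t(i)\ge A$, so that $n_t\ge K/\alpha$. Let $j\in\{i,i_t^*\}$. If the current run of $j$ has samples from before its latest change, then it also contains all samples of $j$ from the current segment. There are at least $D\ge d$ of those, so $N_t(j)\ge D$, and the outdated samples number fewer than $B$ because the change is handled. Whether or not there are outdated samples, the failure of (b) and $N_t(j)\le n_t$ give
\[
|\bar X_t(j)-\mu_t(j)|<\tfrac34C_t(j)+\beta_j,\qquad\text{where }\beta_j=\frac B{\max\{N_t(j),D\}}.
\]
Comparing the two indices, we obtain
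\[
\Delta_i<\tfrac74C_t(i)+\beta_i+\beta_{i_t^*}-\tfrac14C_t(i_t^*).
\]
If $D\ge16B^2/\log(K/\alpha)$, then $\beta_j\le B/\sqrt{DN_t(j)}\le C_t(j)/4$. Otherwise $D\ge16B/\Delta_i$, and $\beta_j\le\Delta_i/16$. In both cases $\Delta_i<2C_t(i)$. Hence $N_t(i)<4\Delta_i^{-2}\log T\le A$, a contradiction. This proves the claim.

Forced plays of $i$ have $N_t(i)<M\le A$. So every suboptimal play of $i$ is of one of four kinds, which we count in expectation.
\begin{enumerate}
\item \emph{Exploratory plays.} There are at most $\alpha T/K$.
\item \emph{Plays with $N_t(i)<A$.} There are at most $\lceil A\rceil$ in each run, and so at most $R_1\lceil A\rceil$ by Proposition~\ref{prop:runs}.
\item \emph{Plays in spoiled slots.} By Proposition~\ref{prop:stale}, there are at most $T_0+2T(L+2)\delta$ such slots.
\item \emph{Plays in slots with a marked arm.} Each segment has at most $2D$ plays of arms marked by (a). In a run, each value of $N$ occurs at no more than one play. So by Lemma~\ref{lem:noise}, given the history at its start, a run has on average at most $\sum_{N\ge1}2N^{-9/8}\le18$ plays marked by (b). By Proposition~\ref{prop:runs} and Lemma~\ref{lem:mark}, there are at most $\big(2D(\gamma_T+1)+18KR_1\big)K/\alpha$ slots with a marked arm.
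\end{enumerate}
Add the four bounds, and use
\[
\lceil A\rceil\le\frac{4\log T}{\Delta_i^2}+M+\frac K\alpha\le\frac{4\log T}{\Delta_i^2}+\frac L2,\qquad
2T(L+2)\delta\le\frac{R_1L}2,\qquad 2(\gamma_T+1)\le R_1 .
\]
The theorem follows. \qed

\section{Proof of Theorem~\ref{thm:gap}}
In a free slot $t$, mark any arm $j$ whose current run has $|\hat u-\mu_t(j)|\ge3\epsilon/2$ or $N_t(j)<4h/\epsilon$. For an unmarked arm, \eqref{eq:alarm} fails for the block of all samples after the first $M$. Therefore
\[
|\bar X_t(j)-\mu_t(j)|<\frac h{N_t(j)}+\epsilon+\frac{3\epsilon}2\le\frac{11\epsilon}4 .
\]
If no arm is marked and $i$ is suboptimal but has the largest index, then $C_t(i)>\Delta_i-11\epsilon/2\ge\Delta_i/12$. Such plays and the forced plays of $i$ together number at most $144\Delta_i^{-2}\log T+M$ in each run. Exploration contributes at most $\alpha T/K$.

It remains to count the slots with a marked arm. Fix $j$, and let $V$ be the number of its plays in free slots with $|\hat u-\mu_t(j)|\ge3\epsilon/2$. Give each such play the score
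\[
\operatorname{sign}(\mu_t(j)-\hat u)\,(X_t(j)-\hat u)-\epsilon ,
\]
whose conditional mean is at least $\epsilon/2$. Cut the horizon at the breakpoints and at the alarms of $j$. In each piece the scored plays form a block with a common sign and a common $\hat u$. No alarm occurred before the last of them, so by \eqref{eq:alarm} their total score is less than $h+1$. Hence
\[
\frac\epsilon2\,\E V\le(h+1)(R_1+\gamma_T)\le1.1(h+1)R_1 .
\]
Each run also has at most $\lceil4h/\epsilon\rceil$ plays with $N_t(j)<4h/\epsilon$. So arm $j$ has on average at most $7(h+1)R_1/\epsilon$ marked plays. Sum over $j$ and apply Lemma~\ref{lem:mark}. \qed

\section{Proof of Corollary~\ref{cor:rate}}\label{app:cor}
Put $x=T/\gamma_T\ge2$. Since $a\ge5/(4\epsilon)$, we have $T\delta\le2\gamma_T$ and $R_1\le40\gamma_T$. Next, $K/\alpha=b^{-1}\sqrt{x/\log x}$ and $K/\alpha>2$, so $\log(K/\alpha)=\Omega(\log x)$. Hence $d$, $B$ and $D$ are all $\Theta(\log x)$, and $L$, $DK/\alpha$ and $(h+1)/\alpha$ are all $\Theta(\sqrt{x\log x})$. Finally, $\alpha T/K=b\gamma_T\sqrt{x\log x}$. Now sum over the arms, using Theorem~\ref{thm:main} with $T_0=0$ in case (i) and Theorem~\ref{thm:gap} in case (ii).

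To see that $a=1/C_1$ is allowed, let $\epsilon\le1/4$. Then \eqref{eq:M} forces $M\ge6$. The quantity $2^{-M}\max_k\binom Mk$ is nonincreasing in $M$ and equals $5/16$ at $M=6$. So \eqref{eq:C1} gives
\[
C_1\le\frac{5\epsilon}4\cdot\frac{(4\epsilon)^M}{(1+\epsilon)^2}\le\frac{5\epsilon}4\Big(\frac{4\epsilon}{1+\epsilon}\Big)^2\le\frac{4\epsilon}5 ,
\]
as required. \qed

\section{Proof of Proposition~\ref{prop:counter}}
By \eqref{eq:C1}, $C_1\le(4\epsilon)^{M+1}=3^{-101}$, so the tuning of LLS has $a>60$. Let $T=10n$ with $n\to\infty$, let $\gamma_T=2$, and put $\ell=\lfloor h/\alpha\rfloor=\Theta(\sqrt{T\log T})$. Take independent Bernoulli rewards with
\[
\mu_t(1)=\frac{12}{24},\qquad
\mu_t(2)=\begin{cases}11/24,&t\le9n,\\ 5/24,&9n<t\le9n+\ell,\\ 13/24,&t>9n+\ell.\end{cases}
\]
Condition \eqref{eq:M} and Assumptions~\ref{as:spacing}--\ref{as:bern} hold for large $n$. The constants $C_1$ and $C_2$ do not depend on $n$, so the right side of \eqref{eq:lls} is $O(\sqrt{T\log T})$.

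Draw the exploration decisions of all slots in advance, and consider three events.
\begin{enumerate}
\item[(E1)] The first $M$ samples of each arm have average exactly $1/2$.
\item[(E2)] Every block $J$ of either arm has noise less than $h/2+\epsilon|J|/20$ in absolute value.
\item[(E3)] Exploration selects each arm at least $4\alpha n$ times in $(2M,9n]$. It selects arm~2 at most $\alpha n$ times in $(9n,10n]$, and at most $h$ times in $(9n,9n+\ell]$.
\end{enumerate}
The probability of (E1) is a constant $c>0$. By Lemma~\ref{lem:noise} and a union bound over slots and arms, (E2) fails with probability at most $4Te^{-\epsilon h/5}=4T(T/2)^{-a/60}=o(1)$. The counts in (E3) are binomial, with means $(4.5-o(1))\alpha n$, $\alpha n/2$ and at most $h/2$. Since $\alpha n$ and $h$ tend to infinity, (E3) fails with probability $o(1)$ by Chebyshev's inequality. So all three events hold with probability at least $c-o(1)$.

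On these events we show by induction on $t$ that no alarm is raised, and that arm~1 has the larger index in every slot after $9n$. Assume this for the slots before $t$. If $t>9n$, each run holds at least $4\alpha n$ samples from slots up to $9n$, and at most one fifth of the samples of arm~2 are more recent. Since $h$ and $\log T$ are $o(\alpha n)$, (E2) gives, uniformly in $t$,
\[
\bar X_t(1)+C_t(1)\ge\frac12-\frac\epsilon{20}-o(1),\qquad
\bar X_t(2)+C_t(2)\le\frac12-\frac\epsilon2+\frac\epsilon5+\frac\epsilon{20}+o(1).
\]
So arm~1 has the larger index at $t$. Thus, for any $t$, arm~2 has at most $h$ samples of mean $5/24$ up to and including slot $t$. All other samples have means within $\epsilon/2$ of $\hat u=1/2$. Every block $J$ completed by slot $t$ therefore satisfies
\[
\Big|\sum_{k\in J}(y_k-\hat u)\Big|<\frac h2+\frac{\epsilon|J|}{20}+\frac{\epsilon|J|}2+\frac{7h}{24}<h+\epsilon|J| ,
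\]
and no alarm is raised at $t$. This completes the induction.

Arm~1 is therefore played at least $n-\ell-\alpha n$ times in the last segment, where it is worse than arm~2 by $1/24$. Hence $R(T)\ge(c-o(1))\,T/240$. \qed

\end{document}
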